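# Mode estimation with learned coefficients: Limits of robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

The global mode is often proposed as a robust center for data on matrix manifolds. Sasaki, Hirayama and Kanamori (2022) estimate it from a kernel model fitted by ridge-regularized score matching. Treating the kernel coefficients as given, they show that the breakdown point can reach 1/2, and they leave the case of learned coefficients open. We study that case for their Gaussian-kernel model on symmetric positive definite matrices, with every sample as a kernel center and with given bandwidth $\sigma$ and ridge parameter $\lambda$.

In fixed dimension, every data set of size $n$ is broken down by $\sqrt n\max\{1,n\lambda/\sigma^2\}^{1/4}$ added points, up to constant and logarithmic factors. Some data sets require $\lfloor\sqrt n\rfloor$ points, so the bound is tight up to these factors when $\lambda=O(\sigma^2/n)$. For i.i.d. samples from a compactly supported distribution other than a point mass, with $\sigma$ fixed and $\lambda\le n\sigma^2$, the number required is asymptotically $\Theta(1+\sqrt{n\lambda})$. At the published choice $\lambda=n^{-0.9}$, such samples have breakdown point $\Theta(n^{-0.95})$.

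## 1 Introduction

The maximizer of a kernel density estimate resists contamination because $m$ distant outliers build a peak of height at most proportional to $m$. Since the $n$ clean samples build a peak of height proportional to $n$, a positive fraction of outliers is tolerated (Huber, 1984).

Sasaki et al. (2022) replace the equal weights of that estimate by nonnegative coefficients fitted to the log-density gradient. Their Theorem 4 extends the breakdown formula to given coefficients, and suggests a breakdown point near 1/2 for large bandwidths. They point out that the analysis omits the learning of the coefficients, and pose its inclusion as an open problem.

We show that learning changes the answer. A distant group of $m$ coincident points receives coefficients proportional to $m$, so its peak grows like $m^2$. For compactly supported non-degenerate samples, we prove that the clean peak stays bounded, however small the penalty is. Very few outliers are therefore needed.

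A bound for *every* data set is harder, because special data sets have many extremely high peaks. Points added near a peak can lower it, but they also become kernel centers and may raise peaks elsewhere. Our main contribution is an adaptive placement that lowers all peaks within a budget of roughly $\sqrt n$ points when the penalty is small.

The table gives the number of added points needed for breakdown, with dimension and bandwidth fixed and $\lambda\le n\sigma^2$.

| Clean data | Points needed | At $\lambda=n^{-0.9}$ |
|---|---|---|
| Most resistant data set | between $\lfloor\sqrt n\rfloor$ and $\tilde O(\sqrt n\,(1+n\lambda)^{1/4})$ | between $\lfloor n^{0.5}\rfloor$ and $\tilde O(n^{0.525})$ |
| Most resistant data set of bounded diameter | $\Theta(1+(n^2\lambda)^{1/3})$ | $\Theta(n^{11/30})$ |
| Large i.i.d. sample, compact support, not a point mass | $\Theta(1+\sqrt{n\lambda})$ | $\Theta(n^{0.05})$ |

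**Notations:** The cone $\mathbb M=\mathrm S^+(d)$ of symmetric positive definite matrices is regarded as a subset of $\mathbb R^D$, with Frobenius norm $|\cdot|$. We may take $D=d(d+1)/2$, or $D=d^2$ if the divergence is computed entrywise as in Section G.1 of Sasaki et al. (2022). Both choices are covered. The $\ell_1$ norm is $|\cdot|_1$, and $\tilde O$ hides logarithmic factors.

## 2 Problem setup and related work

**Problem setup:** Given $z_1,\dots,z_N\in\mathbb M$, with repetitions allowed, consider the gradient model

$$g(x)=\sum_{i=1}^N a_i(z_i-x)\,e^{-|x-z_i|^2/(2\sigma^2)}.$$

For $\sigma,\lambda>0$, its coefficients are the unique solution of

$$\min_{a\ge0}\ \frac1N\sum_{l=1}^N\Big[|g(z_l)|^2+2\,\mathrm{div}\,g(z_l)\Big]+\lambda|a|^2. \tag{1}$$

These are (17) and (62) of Sasaki et al. (2022), with the kernel of their Section H.3. The estimated mode is a global maximizer of the fitted log-density $\sigma^2\sum_i a_ie^{-|x-z_i|^2/(2\sigma^2)}$. Our results do not depend on how ties are resolved.

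Let $\mathcal D=\{x_1,\dots,x_n\}$ be the clean data. We add $m$ points of $\mathbb M$ and solve (1) on all $N=n+m$ points, with the same $\sigma$ and $\lambda$. We say that $m$ points *cause breakdown* if the resulting mode is unbounded in norm as the added points vary. The smallest such $m$ is $m^*(\mathcal D)$, and the breakdown point is $\epsilon^*=m^*/(n+m^*)$. Throughout,

$$\eta:=n\lambda/\sigma^2 .$$

**Related work:** The comparison between a clean peak and a distant one goes back to Huber (1984); see also Tyler (2005). It underlies the breakdown results for modal regression of Yao and Li (2014) and Gong et al. (2021), as well as Theorem 4 of Sasaki et al. (2022). Our Lemma 3 adapts it. In those analyses, the weight of a sample in the kernel sum is not refitted after contamination.

Criterion (1) is a form of score matching (Hyvärinen, 2005), used for mode seeking by Sasaki et al. (2014) and Ashizawa et al. (2017). The closest qualitative observations are that score matching misjudges the weights of separated components (Wenliang et al., 2019; Wenliang and Kanagawa, 2020), and that its regularized kernel version is sensitive to an isolated observation (Zhou, 2022). Schwank et al. (2025) give a robust modification for parametric exponential families. We know of no earlier breakdown rates for the mode learned by (1).

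## 3 Breakdown analysis

### 3.1 Arbitrary data

Our main theorem makes no assumption on the data.

**Theorem 1.** *Let $\delta:=\max\{n^{-1/2},(\lambda/(n\sigma^2))^{1/4}\}$, so that $n\delta=\sqrt n\max\{1,\eta\}^{1/4}$. There is a constant $C$, depending only on $D$, such that every data set of size $n$ satisfies*

$$m^*(\mathcal D)\le C\,n\delta\,\big[\log(2+1/\delta)\big]^{1+D/2}.$$

*Conversely, for all $n,\sigma,\lambda$, some data set of size $n$ has $m^*(\mathcal D)\ge\lfloor\sqrt n\rfloor$.*

Section B contains the proof. When $\eta=O(1)$, the largest breakdown point over all data sets is thus $n^{-1/2}$ up to a logarithmic factor.

More generally, $\epsilon^*\to0$ uniformly over data sets whenever $n\to\infty$ and $\lambda/(n\sigma^2)\to0$. A breakdown point bounded away from zero therefore requires $\lambda$ of order at least $n\sigma^2$. Such a penalty is severe: by Lemma 1, it confines the log-density fitted to $\mathcal D$ to the bounded range $[0,Dn\sigma^2/\lambda]$.

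### 3.2 Data of bounded diameter

The resistant examples in Theorem 1 consist of many distant clusters. For data within a bounded number of bandwidths, the extreme orders can be determined exactly.

**Theorem 2.** *Assume that (A1) $\mathcal D$ has diameter at most $L\sigma$, and (A2) $\lambda\le n\sigma^2$. Then, with $c,C>0$ depending only on $D$ and $L$,*

$$c\sqrt\eta\ \le\ m^*(\mathcal D)\ \le\ C\big(1+(n\eta)^{1/3}\big).$$

*If all $n$ points coincide, then $m^*(\mathcal D)\ge c(n\eta)^{1/3}$.*

Section C contains the proof. Coincident data attain the upper order. The next theorem shows that ordinary samples attain the lower one.

**Theorem 3.** *(i) Fix $\sigma$. Assume that the samples are i.i.d. from a distribution $P$ that (B1) has compact support in $\mathbb M$ and (B2) is not a point mass. There are $c,C>0$, depending only on $D$, $P$ and $\sigma$, such that almost surely, for all large $n$ and all $0<\lambda\le n\sigma^2$,*

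$$c\,(1+\sqrt{n\lambda})\le m^*(\mathcal D)\le C\,(1+\sqrt{n\lambda}).$$

*(ii) Let $\mathcal D$ be any data set of diameter at most $\sigma/2$, with total variance $v=\frac1n\sum_i|x_i-\bar x|^2$. Then $m$ points cause breakdown whenever $m^2v\ge2.3\,(n+m)\lambda$.*

Section D contains the proof. Part (ii) concerns large bandwidths, where given coefficients suggest a breakdown point near 1/2. With $v=1$ and $\lambda=n^{-0.9}$, it shows that five outliers suffice for every $2\le n\le10^{10}$.

Section D also extends the upper bound in (i) in two directions. One is any rule that selects $\sigma$ from a fixed finite grid, such as cross-validation. The other is the geodesic Gaussian model on a Hadamard manifold with curvature bounded below.

## 4 Local mode seeking

Sasaki et al. (2022) observed robustness in experiments that start the iteration

$$x\ \leftarrow\ \frac{\sum_i a_iz_ie^{-|x-z_i|^2/(2\sigma^2)}}{\sum_i a_ie^{-|x-z_i|^2/(2\sigma^2)}} \tag{2}$$

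from the geometric median. This is compatible with our results, because (2) need not reach the global mode.

**Proposition 1.** *Fix $\mathcal D,\sigma,\lambda,m$ and a bounded set of initial points. With coefficients learned by (1), all iterates of (2) lie in a bounded set that does not depend on the $m$ added points.*

Section E contains the proof. Thus the iteration cannot break down unless its initializer does, even when the global mode has already broken down.

## 5 Conclusion

For the Gaussian model on $\mathrm S^+(d)$, learning the coefficients makes the breakdown point of the global mode vanish on all data sets as $n\to\infty$ and $\lambda/(n\sigma^2)\to0$. Theorems 2 and 3(i) give exact orders. Theorem 1 is tight up to logarithms for bounded $\eta$, but at $\lambda=n^{-0.9}$ it leaves the exponent between 0.5 and 0.525. We have not analyzed other kernels, or the random subsampling of centers that Sasaki et al. (2022) use to speed up their experiments.

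# Supplementary Material

We divide all points by $\sigma$ and write $k(x)=e^{-|x|^2/2}$. For a configuration $z_1,\dots,z_N$ and a vector $\alpha\ge0$, define

$$f_\alpha=\sum_i\alpha_ik(\cdot-z_i),\qquad E(\alpha)=\sum_l|\nabla f_\alpha(z_l)|^2+\mu|\alpha|^2,\qquad \Phi(\alpha)=E(\alpha)+2\sum_l\Delta f_\alpha(z_l).$$

With $\alpha=\sigma^2a$, problem (1) on $n+m$ points is the minimization of $\Phi$ for $\mu=\mu_m:=(n+m)\lambda/\sigma^2$. In the lemmas, $\mu>0$ is a free parameter that stays fixed when points are added or removed.

The minimizer is denoted by $b$. We put $f=f_b$, $B=|b|_1$ and $W=-\Phi(b)$, and call $H=\max f$ the *height*. We often use $|\nabla k|\le1$ and $-Dk\le\Delta k=(|x|^2-D)k\le1$.

## A Useful lemmas

**Lemma 1.** *For every configuration of $N$ points,*

$$W=E(b)=-\sum_l\Delta f(z_l)\le DNH,\qquad 0<H\le B\le DN^2/\mu .$$

*If the points coincide, then $H=DN^2/\mu$.*

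*Proof.* The function $\tau\mapsto\Phi(\tau b)$ is minimal at $\tau=1$, which gives the two equalities. Next, $-\Delta f\le Df$ gives $W\le DNH$. Hence $\mu B^2/N\le W\le DNB$, which bounds $B$. For coincident points, $\Phi(\alpha)=\mu|\alpha|^2-2DN|\alpha|_1$, so $b_i=DN/\mu$.

For a standard normal vector $\xi$,

$$-\sum_{i,l}\Delta k(z_i-z_l)=\mathbb E\Big[|\xi|^2\sum_{i,l}\cos\big(\xi\cdot(z_i-z_l)\big)\Big]. \tag{3}$$

The inner sum is a squared modulus and is positive near $\xi=0$, so (3) is positive. Thus $\Phi(\tau\mathbf 1)<0$ for small $\tau>0$, and $H>0$. □

In particular, maximizers of $f$ exist. They are convex combinations of the centers, and so belong to $\mathbb M$.

A sequence of $N$-point configurations *splits* if its indices can be divided into groups such that differences within each group converge and distances between groups diverge. Every sequence has a subsequence that splits.

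**Lemma 2.** *Along a sequence that splits, $b$ converges to the coefficients obtained by fitting each limiting group separately with the same $\mu$. The height converges to the largest group height. All maximizers stay within bounded distance of the groups attaining that height.*

*Proof.* Since $\nabla k$ and $\Delta k$ are bounded, continuous and vanish at infinity, the coefficients of the quadratic $\Phi$ converge to those of the sum of the group objectives. Uniform strong convexity gives convergence of the minimizers. At bounded distance from a group, $f$ therefore approaches the fit of that group. Far from all groups, $f$ tends to zero. Group heights are positive, so the remaining claims follow. □

**Lemma 3.** *Fix $m$ and $\mu=\mu_m$. Let $H_j$ be the infimum of the height over all additions of $j$ points of $\mathbb M$ to $\mathcal D$. If $Dh^2/\mu>H_{m-h}$ for some $h\in\{1,\dots,m\}$, then $m$ points cause breakdown. If $Dh^2/\mu<H_{m-h}$ for all such $h$, they do not.*

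*Proof.* For the first claim, add $m-h$ points that bring the height below $Dh^2/\mu$. Then add $h$ copies of $TI_d$ and let $T\to\infty$. By Lemmas 1 and 2, every maximizer follows these copies.

For the second claim, suppose that the modes diverge along a sequence of contaminations, which we may assume splits. Let $h$ points lie outside the group containing $\mathcal D$. Then $h\ge1$, since otherwise all centers are bounded. By continuity, the group containing $\mathcal D$ has limiting height at least $H_{m-h}$. Every other group has height at most $Dh^2/\mu$. Lemma 2 then keeps the modes bounded, a contradiction. □

Taking $h=m=n+1$ shows that $m^*\le n+1$. For $m\le n+1$ we have $\eta\le\mu_m\le3\eta$.

## B Proof of Theorem 1

### B.1 Small energy forces concavity

**Lemma 4.** *Let $R\ge10$, let $A$ be a closed ball of radius $1/(2R)$, and let $\alpha\ge0$ have mass $\gamma=\sum_{z_i\in A}\alpha_i>0$ in $A$. Suppose that*

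$$\gamma^2\ge40RE(\alpha)/\sqrt\mu,\qquad \gamma\ge5|\alpha|_1e^{-R^2/4}.$$

*Then $\nabla^2f_\alpha\preceq-(\gamma/2)I$ on $A$. Consequently, for $y_1,y_2\in A$,*

$$|\nabla f_\alpha(y_1)|^2+|\nabla f_\alpha(y_2)|^2\ge\gamma^2|y_1-y_2|^2/8. \tag{4}$$

*Proof.* Translate so that $A$ is centered at the origin. Let $T_i$ be the projection of $z_i$ onto the ball $\{|x|\le R\}$, and put $k_{il}=k(z_i-z_l)$. The symmetrization familiar from virial identities gives

$$\sum_{i,l}\alpha_i\alpha_lk_{il}\,(z_i-z_l)\cdot(T_i-T_l)=-2\sum_i\alpha_iT_i\cdot\nabla f_\alpha(z_i)\le RE(\alpha)/\sqrt\mu .$$

Every term on the left is nonnegative, because projection onto a convex set is monotone. Keep the terms with $z_i\in A$ and $|z_l|\le R$, and average over $i$. This yields a point $z_i\in A$ with

$$\sum_{|z_l|\le R}\alpha_lk_{il}|z_l-z_i|^2\le\gamma/40 .$$

Let $x\in A$, so that $|x-z_i|\le1/R$. If $|z_l|\le R$, then $k(z_l-x)\le3k_{il}$ and $|z_l-x|^2\le2|z_l-z_i|^2+2/R^2$. If $|z_l|>R$, then $|z_l-x|^2k(z_l-x)\le e^{-R^2/4}$. Hence

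$$M(x):=\sum_l\alpha_l|z_l-x|^2k(z_l-x)\le0.15\gamma+0.02f_\alpha(x)+0.2\gamma .$$

Since $\nabla^2f_\alpha\preceq(M-f_\alpha)I$ and $f_\alpha\ge0.99\gamma$ on $A$, the Hessian bound follows. It implies $|\nabla f_\alpha(y_1)-\nabla f_\alpha(y_2)|\ge\gamma|y_1-y_2|/2$, and hence (4). □

### B.2 Lowering all peaks

In this section, $c$ and $C$ depend only on $D$. We choose $R_0=R_0(D)$ sufficiently large relative to the constants in the proof of Lemma 5, none of which depends on $R_0$. Put

$$q=\max\{1,\sqrt\mu\},\qquad \kappa=\mu/q,\qquad R=R_0\sqrt{\log(2+n/q)},\qquad w=R^D\sqrt{nq}.$$

Note that $\kappa\le\sqrt\mu\le q$.

**Lemma 5.** *If $Rw\le n$, then at most $w$ points of $\mathbb M$ can be added to any $\mathcal D$ so that the height is at most $CR^{2D+4}n/\kappa$.*

*Proof.* The assumption implies $q\le n$. All configurations below have at most $n+w\le2n$ points.

Partition $\mathbb R^D$ into congruent cubes of diameter $1/(2R)$, called cells. Let $\beta$ be the largest sum of fitted coefficients in one cell. Summing the Gaussian over cells and using Lemma 1 gives

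$$H\le CR^D\beta,\qquad W\le CnR^D\beta. \tag{5}$$

Call a configuration *high* if $\beta>\beta_0:=R^{D+4}n/\kappa$. It suffices to reach one that is not high.

For a high configuration, (5) gives

$$W\le\kappa\beta^2/R^3. \tag{6}$$

Let $\alpha\ge0$ be a vector on this or an enlarged configuration, with energy $E(\alpha)\le W$ there. Then

$$|\alpha|_1\le\sqrt{2nW/\mu}\le\beta\sqrt{n/q}. \tag{7}$$

By (6), (7) and the choice of $R$, Lemma 4 applies to such an $\alpha$ on every ball of radius $1/(2R)$ in which it has mass at least $\beta/4$.

*Step 1: Dense regions.* Let $\omega(x)=\sum_{i=1}^ne^{-|x-x_i|^2/4}$. Mark a cell if it meets $\mathbb M$ and contains a point $x$ with $|x|\le1$ or $\omega(x)\ge w$. The suprema of $\omega$ over the cells sum to at most $CR^Dn$, so at most $CR^Dn/w$ cells are marked.

In each marked cell, choose $y\in\mathbb M$ and add $\lceil q\rceil$ copies of each of $y$ and $y+y/(2R|y|)$. This uses at most $CR^Dnq/w=Cw/R^D\le w/3$ points.

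From now on, a marked cell cannot attain $\beta$ in a high configuration. If it did, (4) would give $W\ge q\beta^2/(32R^2)$, contradicting (6).

*Step 2: One adaptive move.* Suppose that at most $2w/3$ points have been added and that the configuration is high. We show that $J$ further points, with $2\le J\le w/3$, can be added so that the new value $W'$ satisfies

$$W'\le W-cJ\kappa\beta^2/w. \tag{8}$$

Let $Q$ be a cell attaining $\beta$, and let $p$ be the number of points in it. Some point $z_*\in Q$ has coefficient at most $\beta/p$. Since $Q$ is unmarked, the current configuration satisfies

$$|z_*|>1,\qquad \sum_le^{-|z_l-z_*|^2/4}\le2w,\qquad p\le3w. \tag{9}$$

The benefit that the fit could draw from a new center at $x$ is measured by

$$s(x)=-\sum_l\big[\nabla f(z_l)\cdot\nabla k(z_l-x)+\Delta k(z_l-x)\big].$$

Optimality gives $0\le\frac12\partial_i\Phi(b)=\mu b_i-s(z_i)$ for every $i$. For $|x-z_*|\le1$, the decay of Gaussian derivatives, (9) and the Cauchy–Schwarz inequality give

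$$\|\nabla^2s(x)\|\le C\sum_le^{-|z_l-z_*|^2/4}\big(1+|\nabla f(z_l)|\big)\le C\big(w+\sqrt{wW}\big).$$

Choose the sign of $u=\pm z_*/|z_*|$ so that $u\cdot\nabla s(z_*)\le0$. Set

$$t=\sqrt{\kappa/w},\qquad y_1=z_*+tu,\qquad y_2=z_*+2tu .$$

We have $t^2\le q/w=w/(R^{2D}n)\le R^{-3}$. Hence $y_1,y_2$ are positive multiples of $z_*$ and belong to $\mathbb M$. Together with $Q$, they lie in the closed ball $A$ of radius $1/(2R)$ about $z_*$. By Taylor's theorem,

$$s(y_1),\,s(y_2)\le\mu\beta/p+\zeta,\qquad \zeta:=Ct^2\big(w+\sqrt{wW}\big). \tag{10}$$

Add $j=\lceil64\mu/(pt^2)\rceil$ copies of each of $y_1$ and $y_2$, so that $J=2j$. Since $\mu/(pt^2)=qw/p\ge1/3$,

$$64\mu/p\le jt^2\le67\mu/p. \tag{11}$$

Also $\mu\beta^2/p\le\mu|b|^2\le W$. With (6) and (11), this gives $J\le134w/R^3\le w/3$.

Let primes refer to the enlarged configuration. Take any $\alpha=(\alpha^\circ,\alpha^+)\ge0$, divided into old and new coordinates, with $E'(\alpha)\le W$. Using $|\nabla f_\alpha|^2\ge2\nabla f\cdot\nabla f_\alpha-|\nabla f|^2$, we obtain

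$$\sum_{l\text{ old}}\big(|\nabla f_\alpha|^2+2\Delta f_\alpha\big)(z_l)\ge-\sum_{l\text{ old}}|\nabla f(z_l)|^2-2\sum_{\text{all }i}\alpha_is(z_i).$$

Apply $s(z_i)\le\mu b_i$ at the old centers and (10) at the new ones. Writing $G=j\big(|\nabla f_\alpha(y_1)|^2+|\nabla f_\alpha(y_2)|^2\big)$, we get

$$\Phi'(\alpha)+W\ge\mu|\alpha^\circ-b|^2+\mu|\alpha^+|^2-2(\mu\beta/p+\zeta)|\alpha^+|_1+G-4Dj|\alpha|_1 .$$

Let $\gamma^\circ$ be the mass of $\alpha^\circ$ in $Q$, and let $\gamma\ge\gamma^\circ+|\alpha^+|_1$ be the mass of $\alpha$ in $A$. We have

$$|\alpha^\circ-b|^2\ge(\beta-\gamma^\circ)^2/p\ge(\beta^2-2\beta\gamma^\circ)/p,\qquad \mu|\alpha^+|^2-2\zeta|\alpha^+|_1\ge-2j\zeta^2/\mu .$$

Therefore

$$\Phi'(\alpha)+W\ge\Big[\frac\mu p(\beta^2-2\beta\gamma)+G\Big]-\Big[\frac{2j\zeta^2}\mu+4Dj|\alpha|_1\Big]. \tag{12}$$

The first bracket is at least $\mu\beta^2/(2p)$. This is immediate if $\gamma\le\beta/4$. Otherwise Lemma 4 applies, and (4) and (11) give $G\ge8\mu\gamma^2/p\ge2\mu\beta\gamma/p$.

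For the second bracket, use (6), (7), $\beta>\beta_0$, $w\le n$ and $\kappa\le q\le n$:

$$\frac{\zeta^2}{\mu t^2\beta^2}\le C\,\frac{w+W}{q\beta^2}\le\frac C{R^3},\qquad \frac{|\alpha|_1}{t^2\beta^2}\le\frac{w\sqrt{n/q}}{\kappa\beta}\le\frac1{R^4}.$$

By (11), the second bracket is thus at most $CR^{-3}\mu\beta^2/p\le\mu\beta^2/(4p)$. We have shown that

$$\Phi'(\alpha)\ge-W+\frac{\mu\beta^2}{4p}\quad\text{for all }\alpha\ge0\text{ with }E'(\alpha)\le W. \tag{13}$$

If $W'>W$, then $\alpha=\sqrt{W/W'}\,b'$ has $E'(\alpha)=W$ and $\Phi'(\alpha)=W-2\sqrt{WW'}<-W$, contradicting (13). Hence $E'(b')=W'\le W$, and (13) applies to $b'$. Combined with (11), it gives (8).

*Step 3: Counting the moves.* Repeat Step 2 while the configuration is high. Put $U=nR^D\beta_0$. Before each move, (5) gives $W+U\le CnR^D\beta$. Thus (8) implies

$$\frac1{W'+U}-\frac1{W+U}\ge\frac{W-W'}{(W+U)^2}\ge\frac{cJ\kappa}{wn^2R^{2D}} .$$

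The quantity $1/(W+U)$ always lies in $(0,1/U]$. After any move, the total number of points added in Step 2 is therefore at most

$$\frac{Cwn^2R^{2D}}{\kappa U}=\frac{Cw}{R^4}\le\frac w3 .$$

By induction, the budget assumed in Step 2 is never exceeded. Each move adds at least two points, so the process ends at a configuration that is not high. □

### B.3 Main proof

*Upper bound.* Let $m=\lceil C_1n\delta[\log(2+1/\delta)]^{1+D/2}\rceil$. If $m>n$, then $m^*\le n+1\le m$. Otherwise take $\mu=\mu_m\in[\eta,2\eta]$.

Up to constants depending on $D$, $\sqrt{nq}$ equals $n\delta$ and $R^2$ equals $\log(2+1/\delta)$. For any prescribed $C_2\ge1$, a large enough $C_1$ therefore ensures $m\ge C_2R^2w$. In particular, $Rw\le n$.

Apply Lemma 5, which leaves $h\ge m/2$ points unused. Then

$$Dh^2/\mu\ge C_2^2R^{2D+4}n/(4\kappa).$$

For large $C_2$, this exceeds the height in Lemma 5, and Lemma 3 gives $m^*\le m$. The ceiling is absorbed into the constant because $n\delta\ge1$.

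*Lower bound.* Let $K=\lfloor\sqrt n\rfloor$. Place the data at the sites $TI_d,2TI_d,\dots,KTI_d$, with at least $K$ points at each. Fix $j\le m<K$, and consider any sequence with $T\to\infty$ and $j$ added points.

Along a subsequence that splits, the sites belong to distinct groups, and one of these groups contains no added point. Lemmas 1 and 2 give

$$\liminf_{T\to\infty}H_j\ge DK^2/\mu_m>Dm^2/\mu_m .$$

There are finitely many pairs $(j,m)$. For sufficiently large $T$, Lemma 3 thus excludes breakdown for every $m<K$. □

## C Proof of Theorem 2

We may assume $L\ge1$. Assumption (A2) says that $\eta\le n^2$.

*Upper bound.* Let $u=x_1/|x_1|$ and $z=x_1+(L+1)u$. Then $u\cdot(z-x_i)\ge1$ and $|z-x_i|\le2L+1$ for all $i$. Add $j\le n$ copies of $z$, and let $B_0$ and $B_1$ be the fitted masses on $\mathcal D$ and at $z$. With $e_L=e^{-(2L+1)^2/2}$,

$$-u\cdot\nabla f(z)\ge e_LB_0,\qquad u\cdot\nabla f(x_i)\ge e_LB_1-B_0\quad(i\le n).$$

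Since $W=E(b)$, both right-hand sides are at most $\sqrt{W/j}$. Hence $jB^2\le CW\le CnB$, and $H\le Cn/j$.

Take $j=\lceil C'(n\eta)^{1/3}\rceil$ with $C'$ large. If $2j\le n$, Lemma 3 with $m=2j$ and $h=j$ gives $m^*\le2j$. Otherwise $m^*\le n+1\le2j$.

*Lower bound.* For $|\xi|\le1/L$, every cosine in (3) formed from $\mathcal D$ is at least $1/2$. Thus $-\sum_{i,l}\Delta k(x_i-x_l)\ge c_Ln^2$ for some $c_L\in(0,1]$.

Let $j\le m\le c_Ln/2$ points be added. Give each clean point the coefficient $\tau/n$ and each added point zero. Since $\mu_m\le2n^2$, this vector has

$$\Phi\le(2n+\mu_m/n)\tau^2-2\tau(c_Ln-j)\le4n\tau^2-c_Ln\tau .$$

Optimizing $\tau$ gives $W\ge c_L^2n/16$, so $H_j\ge c_L^2/(32D)$ by Lemma 1. Because $\sqrt\eta\le n$ and $\mu_m\ge\eta$, Lemma 3 excludes all $m\le c\sqrt\eta$.

*Coincident data.* Put $r=(n\eta)^{1/3}$, so that $\eta/n\le r\le n$. Let $j\le m\le r/2$ and use the same test vector. Its gradient now vanishes at the clean points, so

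$$\Phi\le(m+2\eta/n)\tau^2-2\tau(Dn-m)\le3r\tau^2-n\tau .$$

Hence $W\ge n^2/(12r)$ and $H_j\ge n/(24Dr)=r^2/(24D\eta)$. Lemma 3 excludes all $m\le r/(5D)$. □

## D Proof of Theorem 3

*(i)* The lower bound follows from Theorem 2 and $m^*\ge1$.

For the upper bound, let $S$ be the support of $P$. For a probability measure $\nu$ on $S$, put $F_\nu=\int k(\cdot-z)\,d\nu(z)$. We claim that

$$\Gamma:=\min_\nu\int|\nabla F_\nu|^2\,dP>0 .$$

The minimum exists by weak compactness. If it were zero, some $\nabla F_\nu$ would vanish throughout $S$. Choose $x,y\in S$ at maximal distance; they are distinct by (B2). For every $z\in S$,

$$(z-x)\cdot(y-x)=\tfrac12\big(|z-x|^2+|y-x|^2-|z-y|^2\big)\ge\tfrac12|z-x|^2. \tag{14}$$

Thus $(y-x)\cdot\nabla F_\nu(x)=0$ forces $\nu$ to be concentrated at $x$. By symmetry, it is also concentrated at $y$, a contradiction.

The functions $|\nabla F_\nu|^2$ are uniformly bounded and equicontinuous on $S$. Their sample averages therefore converge almost surely, uniformly in $\nu$. For all large $n$ and every $\mu$, the fit to $\mathcal D$ then satisfies

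$$n\Gamma B^2/2\le W\le DnB .$$

Hence $H_0\le2D/\Gamma$. Lemma 3 with $h=m$, together with $m^*\le n+1$, gives $m^*\le1+\sqrt{6\eta/\Gamma}$.

*(ii)* For $|x|\le1/2$ we have $\nabla^2k(x)\preceq-c_0I$, where $c_0=\frac34e^{-1/8}$. The fit to $\mathcal D$ therefore satisfies $\nabla^2f\preceq-c_0BI$ on the convex hull of the data. The rescaled variance is $v/\sigma^2$, so

$$DnB\ge\sum_i|\nabla f(x_i)|^2\ge\frac1{2n}\sum_{i,l}|\nabla f(x_i)-\nabla f(x_l)|^2\ge c_0^2B^2nv/\sigma^2 .$$

Since $c_0^{-2}<2.3$, we obtain $H_0<2.3D\sigma^2/v\le Dm^2/\mu_m$. Lemma 3 completes the proof. □

**Bandwidth selection.** The contamination in (i) is $m$ copies of $TI_d$, whatever the bandwidth. It works for every $m\le n+1$ above the stated threshold, and always for $m=n+1$. A single $m=O(1+\sqrt{n\lambda})$ therefore breaks down the fits for all bandwidths in a fixed finite grid simultaneously.

**Geodesic model.** On a $D$-dimensional Hadamard manifold with curvature bounded below, replace $k(x-z)$ by $e^{-\mathrm{dist}^2(x,z)/2}$, and use the Riemannian gradient, Laplacian and distance. By Laplacian comparison, the kernel, its gradient and its Laplacian are bounded and vanish uniformly as the distance grows. Thus $W\le CNB$, and a distant coincident group decouples from $\mathcal D$ as in Lemma 2. Its height is again $Dm^2/\mu$.

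The inequality in (14) holds for $\langle\log_xz,\log_xy\rangle$, by the law of cosines in nonpositive curvature. Hence $\Gamma>0$, and the upper bound in (i) follows as before whenever $\lambda=o(n)$. For $\lambda/n$ bounded away from zero, the same bound follows from $B\le Cn^2/\mu$, which shows that $O(n)$ distant copies suffice.

## E Proof of Proposition 1

Suppose that the iterates are unbounded along a sequence of contaminations and initial points. Pass to a subsequence that splits. The initial points and the group containing $\mathcal D$ lie in some ball $\{|x|\le r\}$, and all other points diverge.

By Lemmas 1 and 2, all coefficients are bounded, and the total coefficient of the group containing $\mathcal D$ has a positive limit. The denominator of (2) is therefore bounded away from zero on $\{|x|\le r+1\}$. On that ball, the contribution of the diverging points to the numerator tends to zero uniformly.

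So (2) maps this ball into $\{|x|\le r+o(1)\}$. The ball is eventually invariant, a contradiction. □
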